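\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\it Proof:~}}{\hfill{\scriptsize$\blacksquare$}\par\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{frontmatter}

\title{A Schaefer dichotomy for the universality of Hamming morphologic:\\ revision, fusion, abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morphological operators for revision, fusion and abduction depend on a distance between worlds, usually the Hamming distance. We determine when this choice loses no generality, if hidden atoms and integrity constraints may be added. Fix a finite Boolean constraint language, with unit clauses. If it lies outside Schaefer's four tractable classes, every symmetric distance on finitely many worlds can be replaced by the Hamming distance under one formula of that language. Revision, max and leximax merging, and abduction by erosion (taken relative to the constraints) are then preserved exactly, under any number of iterations. The formula has polynomial size when the distance has polynomially bounded integer values and small nondeterministic circuits. Conversely, every revision operator obtained from a formula of polynomial size comes from such a distance. If the language is Horn, dual Horn, Krom or affine, then revision and last erosion cannot be reproduced even for a distance on five worlds. The obstruction is topological. For morphological reconstruction it is the only one: a connected structuring element can be simulated on a full Hamming cube if and only if its discrete fundamental group is finite.
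\end{abstract}

\end{frontmatter}

\section{Introduction}

An agent who revises her beliefs, merges several reports or explains an observation has to choose among possible worlds. A common way to choose is to measure how far the worlds are from one another.

Bloch, Lang, Pino P\'erez and Uzc\'ategui~\cite{BLPU} treat these three tasks with two operations of mathematical morphology, dilation and erosion. Their framework, morphologic, has one parameter: the structuring element or, more generally, the distance. They show that different parameters give different results, but their computational tools and most of their examples concern the Hamming distance, for which revision is Dalal's operator~\cite{Dalal}.

The Hamming distance depends on the vocabulary in which the worlds are described (see~\cite{MS} on language dependence). This paper asks whether choosing a distance is anything more than choosing a vocabulary. Given a distance $d$, we look for hidden atoms and an integrity constraint $\Theta$ such that
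\begin{equation}\label{eq:goal}
(\varphi\circ_d\psi)\wedge\Theta\;\equiv\;(\varphi\wedge\Theta)\circ_H(\psi\wedge\Theta)
\end{equation}
for all $\varphi$ and $\psi$, where $\circ_H$ is Dalal's revision. The requirement is strong. Every hidden atom counts in the Hamming distance, and the result must again be a translated formula, so that the equation can be iterated. The answer depends on the finite language $\Gamma$ in which $\Theta$ is written, and the dividing line is that of Schaefer's theorem~\cite{Schaefer}.
\begin{itemize}
\item {\em Hard languages.} If $\Gamma$ is not Horn, dual Horn, Krom or affine, then such a $\Theta$ exists for every symmetric $d$. The same $\Theta$ works for max and leximax merging, and for erosions taken relative to $\Theta$. It works for sum merging after a small change in the translation.
\item {\em Size.} For these languages, the revision operators obtained with $\Theta$ of polynomial size are exactly those induced by distances with polynomially bounded integer values and nondeterministic circuits of polynomial size. In this sense the Hamming distance is complete among such distances, as satisfiability is among {\sf NP} problems.
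\item {\em Tractable languages.} For the other languages, the revision operator of the pentagon cannot be reproduced. This remains true if the atoms are weighted, the old atoms are replaced by arbitrary formulas, and the hidden atoms are ignored in the final result. The last erosion of the pentagon cannot be reproduced exactly either.
\item {\em Reconstruction.} For this operator we determine the exact power of the tractable languages. They simulate precisely the connected structuring elements whose fundamental group is finite, and for these no constraint is needed.
\end{itemize}

Let us situate these results. Distance-based revision was characterized by Lehmann, Magidor and Schlechta~\cite{LMS}. The closest universality result is due to Aguilera-Ventura, Herzig, Liu and Lorini~\cite{AHLL}: with infinitely many atoms, Hamming models suffice for satisfiability in the conditional logics VC and VCU. Kudinov, Shapirovsky and Shehtman~\cite{KSS} prove modal completeness theorems for Hamming frames of infinite sequences. These results concern satisfiability, whereas we embed a whole operator in a finite language, with a bound on the size and with prescribed constraints. The closest dichotomy is that of Schnider and Weber~\cite{SW}. They show that solution sets of hard languages realize every compact polyhedron once auxiliary atoms are projected away, and that those of the four tractable classes have no homology in positive dimension. Here nothing can be projected away before distances are measured, and the obstruction has to hold for balls of every radius. Finally, work on change within fragments~\cite{CPRW} restricts the beliefs themselves, while we restrict only $\Theta$.

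Section~\ref{sec:def} gives the definitions. Section~\ref{sec:comp} contains the main construction and Section~\ref{sec:top} the obstruction. Sections~\ref{sec:rev}, \ref{sec:fus} and~\ref{sec:abd} apply them to revision, merging and abduction, and end with the dichotomy (Theorem~\ref{th:all}). Section~\ref{sec:end} lists what remains open. Two longer proofs are in the appendix.

\section{From arbitrary distances to the Hamming distance}
\label{sec:def}

\subsection{Distances and derived operators}

Let $PS$ be a set of $N\geq1$ atoms, and let $\Omega\subseteq\{0,1\}^N$ be a non-empty set of worlds. A formula is identified with the set of its models in $\Omega$. A {\em distance} is a symmetric map $d:\Omega\times\Omega\to\mathbb N$ that vanishes exactly on the diagonal. We do not assume the triangle inequality. We put $d(\omega,\varphi)=\min_{\omega'\in\varphi}d(\omega,\omega')$, with $d(\omega,\bot)=\infty$, and $d(\varphi,\psi)=\min_{\omega\in\varphi}d(\omega,\psi)$. The Hamming distance is $d_H$.

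A {\em structuring element} $B$ is a reflexive and symmetric relation on $\Omega$, which we view as a graph. If it is connected, its path distance is $d_B$.

The dilation and the erosion of size $k$ are $\delta^k(\varphi)=\{\omega\mid d(\omega,\varphi)\leq k\}$ and $\varepsilon^k(\varphi)=\{\omega\mid d(\omega,\neg\varphi)>k\}$. The operators built from them in~\cite{BLPU} are revision, merging, last erosion and last consistent erosion. They can be written as follows:
\begin{align}
\varphi\circ_d\psi&=\argmin_{\omega\in\psi}\,d(\omega,\varphi),\label{eq:op1}\\
\Delta^g_\mu(\varphi_1,\dots,\varphi_k)&=\argmin_{\omega\in\mu}\,g\big(d(\omega,\varphi_1),\dots,d(\omega,\varphi_k)\big),\\
\varepsilon_\ell(\varphi)&=\argmax_{\omega\in\varphi}\,d(\omega,\neg\varphi),\\
\varepsilon_{\ell c}(\Sigma,\alpha)\wedge\alpha&=\argmax_{\omega\in\Sigma\wedge\alpha}\,d(\omega,\neg\Sigma).\label{eq:op4}
\end{align}
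Here the $\varphi_i$ and $\Sigma\wedge\alpha$ are consistent. The aggregation $g$ is the maximum, the sum or leximax, which sorts its arguments in decreasing order and compares the lists lexicographically~\cite{KP}. Except for the sum, these operators depend only on the order of the distances, so integer values are no restriction.

The {\em reconstruction} $R_B(\varphi\mid\psi)$ is the union of the $B$-connected components of $\psi$ that meet $\varphi$.

\subsection{Constraint languages}

Let $\Gamma$ be a finite set of Boolean relations. A {\em $\Gamma$-formula} is a conjunction, possibly empty, of literals and of constraints $R(p_1,\dots,p_k)$ with $R\in\Gamma$. An atom may be repeated in a constraint. There are no quantifiers.

We call $\Gamma$ {\em tractable} if one of the four operations
\[
x\wedge y,\qquad x\vee y,\qquad \mathrm{maj}(x,y,z),\qquad x\oplus y\oplus z,
\]
applied coordinatewise, preserves all its relations. These are the Horn, dual Horn, Krom and affine languages. Otherwise $\Gamma$ is {\em hard}. Examples of hard languages are 3-clauses and the relation ``exactly one of three''. Satisfiability of $\Gamma$-formulas is in {\sf P} in the first case and {\sf NP}-complete in the second~\cite{Schaefer}. None of our results needs a complexity assumption.

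A Boolean function $c$ is {\em idempotent} if $c(x,\dots,x)=x$. We use the following consequence of Post's classification~\cite{Post}.
\begin{quote}
{\bf (P)} If $\Gamma$ is hard, every idempotent Boolean function that preserves all relations of $\Gamma$ is a projection.
\end{quote}

\subsection{Encodings and representations}

\begin{defi}
An {\em encoding} of $\Omega$ is a formula $\Theta$ over finitely many atoms, with set of models $Y$, together with a map $f$ from $Y$ onto $\Omega$. The translation of $\varphi$ is $\varphi^*=f^{-1}(\varphi)$. The encoding is {\em conservative} if its atoms include $PS$ and $f$ forgets the other atoms. In that case $\varphi^*=\varphi\wedge\Theta$.
\end{defi}

The map $\varphi\mapsto\varphi^*$ embeds the Boolean algebra of subsets of $\Omega$ in that of $Y$. The {\em Hamming operators under $\Theta$} are the operators (\ref{eq:op1})--(\ref{eq:op4}) of the space $(Y,d_H)$. For revision and merging they are the usual Hamming operators, applied to formulas that entail $\Theta$. For erosion, negation is relative to $Y$, so worlds that violate $\Theta$ are disregarded. An encoding {\em preserves} an operator if translating its result gives the result of the Hamming operator on the translated arguments.

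\begin{defi}
An encoding {\em represents} $d$ if there is a strictly increasing function $\rho$, with $\rho(0)=0$, such that
\[
d_H\big(y,f^{-1}(w)\big)=\rho\big(d(f(y),w)\big)\qquad\text{for all }y\in Y,\ w\in\Omega .
\]
\end{defi}

\begin{proposition}\label{pr:transfer}
A representation of $d$ preserves revision, max and leximax merging, last erosion and the operator (\ref{eq:op4}). If $\rho$ is linear, it also preserves sum merging.
\end{proposition}

\begin{pf}
Taking the minimum over $w\in\varphi$ gives $d_H(y,\varphi^*)=\rho(d(f(y),\varphi))$, with $\rho(\infty)=\infty$. So each of these criteria ranks $y$ and $y'$ as it ranks $f(y)$ and $f(y')$. Since $f$ is onto, the optimal sets correspond.
\end{pf}

If neither the size nor the form of $\Theta$ matters, representations are easy to find. The next construction is the mod~2 homology cover of a graph (see e.g.~\cite{AGS}).

\begin{proposition}\label{pr:easy}
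If $B$ is connected, then $d_B$ has a representation with $\rho(\ell)=\ell$ and one atom for each edge.
\end{proposition}

\begin{pf}
Fix a world $v_0$ and ignore the loops of $B$. Let $f^{-1}(v)$ consist of the sets of edges whose set of vertices of odd degree is $\{v_0\}\sd\{v\}$. If $f(y)=v$ and $f(y')=w\neq v$, the odd vertices of $y\sd y'$ are $v$ and $w$. So $y\sd y'$ contains a path from $v$ to $w$, and $d_H(y,y')\geq d_B(v,w)$. Equality is obtained from $y$ by switching the edges of a shortest path.
\end{pf}

\begin{example}[The pentagon]\label{ex:pent}
Five countries surround a lake, and each borders the two next to it. Thus there are five worlds, which we name by the elements of $\Z_5$, and $i$ is adjacent to $i\pm1$. Proposition~\ref{pr:easy} gives five atoms and ten models: world $j$ is encoded by the two words $1^j0^{5-j}$ and $0^j1^{5-j}$, for $0\leq j\leq4$.
\end{example}

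\section{Computational issues}
\label{sec:comp}

Two obvious approaches need exponentially many atoms. The first keeps $\rho$ linear, and the second uses one model for each world.

\begin{proposition}\label{pr:lower}
Let $|\Omega|=W\geq2$.
\begin{enumerate}
\item If $B$ is a tree, a representation of $d_B$ with linear $\rho$ has at least $W-1$ atoms.
\item For some distance with values in $\{0,1,2\}$, every representation with bijective $f$ has at least $W/2-1$ atoms.
\end{enumerate}
\end{proposition}

\begin{pf}
1. Going down from a root, choose $y_v\in f^{-1}(v)$ at distance $\rho(1)$ from the model chosen for the parent of $v$. Since $d_H(y_v,y_w)\geq\rho(1)\,d_B(v,w)$, the sets of atoms switched by the edges of any path are pairwise disjoint. Any two edges lie on a common path.

2. There are $2^{W(W-1)/2}$ such distances. A bijective representation with at most $n$ atoms gives a map $\Omega\to\{0,1\}^n$. This map determines $d$, unless $d$ is one of the two distances that are constant off the diagonal. So, if $n$ atoms always suffice, $2^{nW}\geq2^{W(W-1)/2-1}$.
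\end{pf}

We avoid both bounds by letting a model remember where it came from.

\subsection{Worlds with one step of memory}

Let $d$ have values in $\{0,\dots,L\}$. A {\em record} is a tuple $r=(t,u,v,\ell)$ with $t\in\Z_3$, $u,v\in\{0,1\}^N$ and $0\leq\ell\leq L$. We read it as ``at phase $t$ the world is $v$, and it was reached from $u$ at cost $\ell$''. The record is {\em valid} if $u,v\in\Omega$ and $d(u,v)\leq\ell$.

Let $r'=(t',u',v',\ell')$ be another record. It {\em follows} $r$ if $t'=t+1$ and $u'=v$. The two records {\em clash} in each of the cases
\[
t'=t\text{ and }v'\neq v;\qquad t'=t+1\text{ and }u'\neq v;\qquad t=t'+1\text{ and }u\neq v'.
\]

\begin{lemma}\label{le:records}
Let $y\mapsto r(y)$ map a set $Y$ of valuations onto the valid records, and let $a,b>0$. Suppose that
\begin{enumerate}
\item $d_H(y,y')=a+b\ell'$ whenever $r(y')=(t',u',v',\ell')$ follows $r(y)$;
\item $d_H(y,y')\geq a+bL$ whenever $r(y)$ and $r(y')$ clash.
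\end{enumerate}
For $r(y)=(t,u,v,\ell)$ put $f(y)=v$, and let $T_t$ be the set of models of phase $t$. Then $f$ represents $d$, with $\rho(\ell)=a+b\ell$ for $\ell>0$. Moreover $f(T_t)=\Omega$, and
\begin{equation}\label{eq:phase}
d_H\big(y,f^{-1}(w)\cap T_{t+1}\big)=a+b\,d(f(y),w)\qquad\text{for all }y\in T_t,\ w\in\Omega .
\end{equation}
\end{lemma}

\begin{pf}
The records $(t,v,v,0)$ with $v\in\Omega$ are valid, so $f(T_t)=\Omega$. Let $r(y)=(t,u,v,\ell)$ and $w\in\Omega$. The record $(t+1,v,w,d(v,w))$ is valid and follows $r(y)$. This gives a model in $f^{-1}(w)\cap T_{t+1}$ at distance $a+b\,d(v,w)$ from $y$.

Now let $r(y')=(t',u',w,\ell')$, and assume that $w\neq v$ or $t'=t+1$. There are only three phases, so either the records clash or one follows the other. If they clash, the distance is at least $a+bL$. If $r(y')$ follows $r(y)$, it is $a+b\ell'$, and $\ell'\geq d(v,w)$. If $r(y)$ follows $r(y')$, it is $a+b\ell$, and $\ell\geq d(w,v)$. In every case it is at least $a+b\,d(v,w)$.
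\end{pf}

We therefore need a code in which a record has exponentially many successors at prescribed distances, while successors with different worlds stay far from one another. A similar geometry appears in the locally dense codes of~\cite{DMS}. The next lemma is proved in the appendix.

\begin{lemma}\label{le:code}
For all $N$ and $L$ there are an integer $A>0$ and an injective map $E$ from the records to $\{0,1\}^{n_0}$, with $n_0=O(N+L)$, such that:
\begin{enumerate}
\item $d_H(E(r),E(r'))=A+2\ell'$ if $r'=(t',u',v',\ell')$ follows $r$;
\item $d_H(E(r),E(r'))\geq A+2L+2$ if $r$ and $r'$ clash;
\item the first $N$ bits of $E(t,u,v,\ell)$ are $v$;
\item $E$ is computed by a circuit of size polynomial in $N+L$.
\end{enumerate}
\end{lemma}

\begin{theo}\label{th:linear}
Every distance with values in $\{0,\dots,L\}$ has a conservative representation with $O(N+L)$ atoms, by a formula $\Theta$ of unrestricted form and length.
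\end{theo}

\begin{pf}
Apply Lemma~\ref{le:records} to the set $Y$ of codes of valid records, with $a=A$ and $b=2$.
\end{pf}

The bound is optimal up to a constant factor. If $|\Omega|=2^N$ and $d$ takes all the values $1,\dots,L$, any representation needs $\max(N,L)$ atoms.

\subsection{Hard constraint languages}

It remains to write the constraint in $\Gamma$. The usual reductions introduce auxiliary atoms, which disturb the distances and break ties. We arrange that these atoms contribute exactly the same amount to every step. The tool is the classical indicator construction~\cite{JCG}.

\begin{lemma}\label{le:selector}
Let $\Gamma$ be hard and let $Z$ be a finite non-empty set. Take an atom $p_X$ for each $X\subseteq Z$. For $z\in Z$, let $e_z$ be the valuation that makes $p_X$ true iff $z\in X$. Then some $\Gamma$-formula over these atoms has exactly the models $e_z$. Any two of these models are at Hamming distance $2^{|Z|-1}$.
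\end{lemma}

\begin{pf}
Take the conjunction of all literals and $\Gamma$-constraints satisfied by every $e_z$. A model is a function $c:\{0,1\}^Z\to\{0,1\}$. It is idempotent because of the literals $\neg p_\emptyset$ and $p_Z$. Let $(x^z)_{z\in Z}$ be tuples of a relation $R\in\Gamma$ of arity $k$, and let $X_j=\{z\mid x^z_j=1\}$. Every $e_z$ satisfies $R(p_{X_1},\dots,p_{X_k})$, hence so does $c$. Thus $c$ preserves $R$. By (P), $c$ is a projection, that is, some $e_z$. Finally, exactly half of the subsets of $Z$ separate two given elements.
\end{pf}

A {\em verifier} for $d$ is a Boolean circuit $V(u,v,\ell,x)$ such that, for $0\leq\ell\leq L$,
\[
\exists x\ V(u,v,\ell,x)=1\quad\text{iff}\quad u,v\in\Omega\text{ and }d(u,v)\leq\ell .
\]
Every distance has a verifier. The edit distance has one of polynomial size. So has $d_B$ if $B$ has polynomial diameter and is recognized by a circuit of polynomial size, since $x$ can list a path.

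\begin{theo}\label{th:hard}
Let $\Gamma$ be hard. Let $d$ have values in $\{0,\dots,L\}$ and a verifier of size $s$. Then $d$ has a conservative representation by a $\Gamma$-formula of size polynomial in $N+L+s$. Its models split into sets $T_0,T_1,T_2$ that satisfy $f(T_t)=\Omega$ and Equation~(\ref{eq:phase}).
\end{theo}

\begin{pf}
Take a circuit with binary gates and inputs $t,u,v,\ell,x$, where $t$ is given by three indicator bits. One output tests that $\ell\leq L$ and $V(u,v,\ell,x)=1$. The other outputs are the $n_0$ bits of $E(t,u,v,\ell)$. The number $S$ of nodes, inputs included, can be taken polynomial in $N+L+s$.

{\em Blocks.} Let $Z=\Z_3\times\{0,1\}^2$. Give each node its own copy of the formula of Lemma~\ref{le:selector}, called its block. A model of a block is a state in $Z$, made of a phase and two bits. For a gate, the two bits stand for its arguments and determine its value. For an input node, we require the two bits to be equal, and they are its value. Any condition on the state of one block is expressed by an atom $p_X$, so it can be imposed by a literal.

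{\em Links.} For a set with two elements, the formula of Lemma~\ref{le:selector} has four atoms. It says that one is false, one is true, and the other two are opposite. Add two atoms, fixed once and for all to false and to true. We can then impose $p\leftrightarrow\neg q$ on any two atoms without introducing more. Each block contains the negation of each of its atoms. Hence we can also equate any condition on one block with any condition on another block, or with a new atom.

{\em The formula.} Let $\Theta$ consist of the blocks and of the following requirements:
\begin{itemize}
\item all blocks have the same phase, and the three inputs for $t$ indicate it;
\item the two bits of each gate are the values of its two predecessors;
\item the test output has value $1$;
\item each of the $n_0$ other outputs is copied into $M=2^{10}S$ new atoms.
\end{itemize}
The models of $\Theta$ correspond bijectively to the accepted inputs $(t,u,v,\ell,x)$. Dropping $x$ maps them onto the valid records. We identify $PS$ with the first copies of the first $N$ bits of $E$, so that the encoding is conservative. Each block and each link has a size that depends only on $\Gamma$. Therefore $\Theta$ has size polynomial in $N+L+s$.

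{\em Distances.} Let $y,y'$ be models with records $r,r'$, and let $j$ be the number of blocks whose states differ. Since $|Z|=12$,
\[
d_H(y,y')=M\,d_H(E(r),E(r'))+2^{11}j .
\]
If $r'$ follows $r$, the phases differ. Every block contains the phase, so $j=S$ and
\[
d_H(y,y')=M(A+2\ell')+2M=M(A+2)+2M\ell' .
\]
If $r$ and $r'$ clash, the first term alone gives $d_H(y,y')\geq M(A+2)+2ML$. Lemma~\ref{le:records} applies with $a=M(A+2)$ and $b=2M$.
\end{pf}

\section{Topological issues}
\label{sec:top}

\subsection{The fundamental group of a structuring element}

Graphs are finite, reflexive and symmetric. A {\em graph map} preserves adjacency, and a {\em walk} is a sequence of successively adjacent vertices. Two walks are {\em homotopic}, written $\simeq$, if they are related by a sequence of the following moves:
\begin{description}
\item[(H1)] replace $x$ by $xx$, or $xx$ by $x$;
\item[(H2)] replace $xyz$ by another walk $xy'z$.
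\end{description}
The classes of closed walks at a vertex $x$ form a finitely generated group $\pi(G,x)$, written $\pi(G)$ when $G$ is connected. It is the fundamental group of the complex obtained by filling all cycles of length 3 and 4~\cite{BKLW}. Graph maps induce homomorphisms.

Our negative results hold for more than the Hamming distance. Write $y\sd y'$ for the set of atoms on which two valuations differ. A {\em monotone distance} has the form $D(y,y')=\nu(y\sd y')$, where $\nu\geq0$ is real-valued, non-decreasing for inclusion, and zero exactly at $\emptyset$. Weighted Hamming distances are monotone. A {\em monotone structuring element} declares $y$ and $y'$ adjacent iff $y\sd y'$ belongs to a fixed non-empty family of sets closed under subsets. The balls of any positive radius of a monotone distance, open or closed, give such an element.

The next lemma uses Taylor's idea~\cite{Taylor} that the identities satisfied by an operation restrict the fundamental group.

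\begin{lemma}\label{le:finite}
Let $\Gamma$ be tractable. Let $Y$ be the set of models of a $\Gamma$-formula, with a monotone structuring element. Then $\pi(Y,y_0)$ is finite for every $y_0\in Y$.
\end{lemma}

\begin{pf}
The set $Y$ is closed under one of the four operations, say $c$, of arity $p\in\{2,3\}$. This operation is symmetric and idempotent. Replacing one argument $y$ by $y'$ changes its value only on atoms of $y\sd y'$.

Let $\alpha^1,\dots,\alpha^p$ be closed walks at $y_0$, and consider the map
\[
(i_1,\dots,i_p)\longmapsto c(\alpha^1_{i_1},\dots,\alpha^p_{i_p})
\]
on the box of indices. By monotonicity, it sends each increasing lattice path from the lowest corner to the highest to a closed walk at $y_0$. Any two such paths are related by exchanges of consecutive steps. These exchanges give moves (H2), so all these walks are homotopic.

For a closed walk $\alpha$ at $y_0$, let $\bar\alpha$ be the walk $i\mapsto c(\alpha_i,y_0,\dots,y_0)$. First take $\alpha^1=\alpha$ and $\alpha^2=\beta$, with $\alpha^3$ constant if $p=3$. Moving the coordinates one after the other, in the two possible orders, gives $\bar\alpha\bar\beta\simeq\bar\beta\bar\alpha$.

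Next take all $\alpha^j$ equal to $\alpha$. Moving the coordinates one after the other gives $\bar\alpha^{\,p}$. A path through all the diagonal points gives $\alpha$, with $p-1$ vertices inserted between $\alpha_i$ and $\alpha_{i+1}$. These vertices agree with $\alpha_i$ outside $\alpha_i\sd\alpha_{i+1}$. So they form a clique with $\alpha_i$ and $\alpha_{i+1}$, and (H2) and (H1) delete them. Hence $\alpha\simeq\bar\alpha^{\,p}$.

It follows that $\pi(Y,y_0)$ is abelian and that each of its elements is a $p$-th power. A finitely generated abelian group with this property has no factor $\Z$, so it is finite.
\end{pf}

\begin{lemma}\label{le:pent}
Let $Y$ be as in Lemma~\ref{le:finite}. Let $(P_i)_{i\in\Z_5}$ be a partition of $Y$ with no edge between $P_i$ and $P_{i+2}$ for any $i$. Then there is no walk $y_0,y_1,\dots,y_{|Y|}$ with $y_t\in P_t$ for all $t$, indices of $P$ being read modulo 5.
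\end{lemma}

\begin{pf}
Each step of a walk changes the index of the part by $-1$, $0$ or $1$. The sum of these integers is invariant under (H1). It is invariant under (H2), because two integers of $[-2,2]$ that are congruent modulo 5 are equal. A walk as in the statement repeats a vertex. So it contains a closed walk with positive sum, which has infinite order. This contradicts Lemma~\ref{le:finite}.
\end{pf}

\subsection{Reconstruction}

For reconstruction the fundamental group is the only obstruction. The following theorem is a discrete counterpart of results of Smale~\cite{Smale} and Walsh~\cite{Walsh} on open and monotone maps.

\begin{theo}\label{th:rec}
Let $B$ be a connected structuring element and let $\Gamma$ be tractable. The following are equivalent.
\begin{enumerate}
\item The group $\pi(B)$ is finite.
\item Some encoding with $\Theta=\top$ satisfies $R_B(\varphi\mid\psi)^*=R_{B'}(\varphi^*\mid\psi^*)$ for all $\varphi,\psi$, where $B'$ is the Hamming ball of radius 1.
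\item The same equation holds for some encoding by a $\Gamma$-formula and some monotone structuring element $B'$.
\end{enumerate}
\end{theo}

\begin{pf}
The implication from 1 to 2 is proved in the appendix, and 2 clearly implies 3. Assume 3. For $v\neq w$, the set $R_B(\{w\}\mid\{v,w\})$ is $\{v,w\}$ if $v$ and $w$ are adjacent, and $\{w\}$ otherwise. The second case shows that $f$ is a graph map. In the first case, each $y\in f^{-1}(v)$ starts a walk in $f^{-1}\{v,w\}$ that reaches $f^{-1}(w)$. Stopped on arrival, this walk has image $v\cdots vw$.

Fix $y_0\in Y$. By the above, every walk from $f(y_0)$ is, up to (H1), the image of a walk from $y_0$. If two closed walks $\alpha$ and $\beta$ have such lifts with the same end, then $\alpha\beta^{-1}$ lies in the image of $\pi(Y,y_0)$. So this image has index at most $|Y|$ in $\pi(B)$. It is finite by Lemma~\ref{le:finite}, hence $\pi(B)$ is finite.
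\end{pf}

\section{Belief revision}
\label{sec:rev}

We first answer the question of the introduction for hard languages.

\begin{theo}\label{th:rev}
Let $\Gamma$ be hard. For every distance $d$, some conservative encoding by a $\Gamma$-formula satisfies Equation~(\ref{eq:goal}). Moreover, the following are equivalent for a sequence $(\circ_N)$ of distance-based revision operators, where $\circ_N$ is over $N$ atoms.
\begin{enumerate}
\item Such encodings exist with size polynomial in $N$.
\item The operators are induced by distances whose values and verifier sizes are bounded by a polynomial in $N$.
\end{enumerate}
\end{theo}

\begin{pf}
Existence, and the implication from 2 to 1, follow from Theorem~\ref{th:hard} and Proposition~\ref{pr:transfer}.

Conversely, let a conservative encoding with $n$ atoms satisfy Equation~(\ref{eq:goal}) for $\circ_N$. Put $d'(v,w)=d_H(f^{-1}(v),f^{-1}(w))$. This is a distance with values at most $n$. Since $\{w\}\circ_N\{v\}=\{v\}$, we have $f^{-1}(w)\circ_H f^{-1}(v)=f^{-1}(v)$. So all models in $f^{-1}(v)$ are at the same distance from $f^{-1}(w)$, namely $d'(v,w)$. Thus the encoding represents $d'$. By Proposition~\ref{pr:transfer} and the injectivity of the translation, $\circ_N=\circ_{d'}$.

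A verifier for $d'$ takes two valuations as certificate. It checks that they satisfy $\Theta$, extend the two given worlds, and are at distance at most $\ell$. Since $\Gamma$ is finite, $\Theta$ has polynomially many distinct conjuncts, and the verifier has size polynomial in $n$.
\end{pf}

For tractable languages, even a much weaker simulation is impossible. In the next statement, iterated revisions are bracketed from the left.

\begin{theo}\label{th:norev}
Let $\Gamma$ be tractable and let $\circ$ be the revision operator of the pentagon. For every encoding by a $\Gamma$-formula and every monotone distance $D$, there are consistent formulas $\varphi_0,\dots,\varphi_k$ such that
\[
f(\varphi_0^*\circ_D\varphi_1^*\circ_D\cdots\circ_D\varphi_k^*)\;\neq\;\varphi_0\circ\varphi_1\circ\cdots\circ\varphi_k .
\]
\end{theo}

\begin{pf}
Suppose that equality always holds, and let $P_i=f^{-1}(i)$. From $\{i\}\circ\{i-1,i+1\}=\{i-1,i+1\}$ we get $D(P_i,P_{i-1})=D(P_i,P_{i+1})$. So these distances have a common value $r$. From $\{i\}\circ\{i+1,i+2\}=\{i+1\}$ we get $D(P_i,P_{i+2})>r$.

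Put $K_0=P_0$ and $K_{t+1}=K_t\circ_DP_{t+1}$, a non-empty subset of $P_{t+1}$. We claim that $D(K_t,P_{t+1})=r$ for all $t$. This is clear for $t=0$. If it holds for $t-1$, each point of $K_t$ is at distance $r$ from $K_{t-1}$, so $D(K_t,P_{t-1})=r$. By assumption,
\[
f\big(K_t\circ_D(P_{t-1}\cup P_{t+1})\big)=\{t\}\circ\{t-1,t+1\}=\{t-1,t+1\}.
\]
Hence $D(K_t,P_{t+1})=D(K_t,P_{t-1})=r$, which proves the claim.

Thus each point of $K_{t+1}$ is at distance $r$ from some point of $K_t$. Going back from a point of $K_{|Y|}$ gives a walk forbidden by Lemma~\ref{le:pent}, for the structuring element $D\leq r$.
\end{pf}

The obstruction can also be stated as a postulate. By a {\em postulate} we mean a universally quantified Boolean combination of entailments between terms built from formula variables, connectives and $\circ$. The postulates R1--R6 of~\cite{KM} have this form. Under $\Theta$, the variables range over the subsets of $Y$, and $\top$ denotes $Y$. Consider:
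\begin{quote}
{\bf (Pent)} If the formulas $\varphi_i$, $i\in\Z_5$, are consistent, pairwise inconsistent and jointly exhaustive, then $\varphi_i\circ\neg\varphi_i\not\equiv\varphi_{i-1}\vee\varphi_{i+1}$ for some $i$.
\end{quote}
The revision operator of the pentagon violates (Pent).

\begin{proposition}\label{pr:post}
If $\Gamma$ is hard, the postulates satisfied by Dalal's revision under all consistent $\Gamma$-formulas are exactly those satisfied by all distance-based revision operators. If $\Gamma$ is tractable, they also include (Pent). In particular, (Pent) holds for Dalal's revision without constraints.
\end{proposition}

\begin{pf}
Dalal's revision under $\Theta$ is a distance-based operator on $Y$. Conversely, if $\Gamma$ is hard, the translation of Theorem~\ref{th:rev} carries any counter-example for $\circ_d$ to a counter-example under a $\Gamma$-formula.

Let $\Gamma$ be tractable, and suppose that a partition $(P_i)$ of $Y$ violates (Pent). Then all points of $P_{i-1}\cup P_{i+1}$ are at the same distance $r_i$ from $P_i$, and the points of $P_{i-2}\cup P_{i+2}$ are farther. Since $r_i=d_H(P_i,P_{i+1})=r_{i+1}$, the $r_i$ have a common value $r$. For the ball of radius $r$, each point of $P_i$ has a neighbor in $P_{i+1}$ and none in $P_{i+2}$. This contradicts Lemma~\ref{le:pent}.
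\end{pf}

\section{Belief merging}
\label{sec:fus}

The function $\rho$ of Theorem~\ref{th:hard} jumps at $0$. This is harmless for max and leximax, but not for the sum. The jump disappears if the profile and the constraint $\mu$ are placed in consecutive phases.

\begin{proposition}\label{pr:fus}
Let $\Gamma$ be hard. The encoding of Theorem~\ref{th:hard} preserves max and leximax merging. For sum merging and each $t\in\Z_3$, it satisfies
\[
\big(\Delta^{\rm sum}_\mu(\varphi_1,\dots,\varphi_k)\big)^*\wedge T_t\;=\;\Delta^{\rm sum}_{\mu^*\wedge T_t}\big(\varphi_1^*\wedge T_{t+1},\dots,\varphi_k^*\wedge T_{t+1}\big),
\]
where the left side uses $d$ and the right side uses $d_H$.
\end{proposition}

\begin{pf}
The first claim is Proposition~\ref{pr:transfer}. For $y\in T_t$, Equation~(\ref{eq:phase}) gives
\[
\sum_{i=1}^kd_H(y,\varphi_i^*\wedge T_{t+1})=ka+b\sum_{i=1}^kd(f(y),\varphi_i).
\]
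Since $f$ maps $\mu^*\wedge T_t$ onto $\mu$, the minimizers correspond.
\end{pf}

For a profile with one formula, each of the three merging operators is revision: $\Delta^g_\mu(\varphi)=\varphi\circ_d\mu$. By Theorem~\ref{th:norev}, no encoding of the pentagon in a tractable language preserves any of them.

\section{Abduction}
\label{sec:abd}

\subsection{Explanatory relations}

Given a background theory $\Sigma$ and an observation $\alpha$ consistent with it, three notions of preferred explanation are defined in~\cite{BLPU}. For $\gamma$ consistent with $\Sigma$, they require respectively
\[
\Sigma\wedge\gamma\equiv\varepsilon_\ell(\Sigma\wedge\alpha),\qquad
\Sigma\wedge\gamma\vdash\varepsilon_\ell(\Sigma\wedge\alpha),\qquad
\Sigma\wedge\gamma\vdash\varepsilon_{\ell c}(\Sigma,\alpha)\wedge\alpha .
\]
Note that $\Sigma$ and $\Theta$ play different roles. The former is eroded, while the latter fixes the space in which erosion takes place.

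\begin{proposition}\label{pr:abd}
Let $\Gamma$ be hard, and take the encoding of Theorem~\ref{th:hard}. For each of the three relations, $\gamma$ explains $\alpha$ given $\Sigma$ iff $\gamma^*$ explains $\alpha^*$ given $\Sigma^*$ for Hamming erosion under $\Theta$.

If $\Gamma$ is tractable, no encoding by a $\Gamma$-formula preserves the last erosion of the pentagon, even if $d_H$ is replaced by a monotone distance $D$.
\end{proposition}

\begin{pf}
The first claim follows from Proposition~\ref{pr:transfer}, because the translation is an embedding of Boolean algebras.

In the pentagon, $\varepsilon_\ell(\neg\{i\})=\{i-2,i+2\}$. Suppose that an encoding preserves these five equations, and let $P_i=f^{-1}(i)$. All points of $P_{i-2}\cup P_{i+2}$ are then at the same distance $s_i>0$ from $P_i$, and all points of $P_{i-1}\cup P_{i+1}$ are strictly closer. Since $s_i=D(P_i,P_{i+2})=s_{i+2}$, the $s_i$ have a common value $s$. For the structuring element $D<s$, each point of $P_i$ has a neighbor in $P_{i+1}$ and none in $P_{i+2}$. This contradicts Lemma~\ref{le:pent}.
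\end{pf}

\subsection{Unified view}

The three tasks have the same dividing line, and the pentagon alone detects it.

\begin{theo}\label{th:all}
For a finite Boolean constraint language $\Gamma$, the following are equivalent.
\begin{enumerate}
\item $\Gamma$ is not Horn, dual Horn, Krom or affine.
\item Every distance has a conservative representation by a $\Gamma$-formula.
\item For every distance, some encoding by a $\Gamma$-formula preserves revision.
\item For every distance, some encoding by a $\Gamma$-formula preserves max merging.
\item For every distance, some encoding by a $\Gamma$-formula preserves last erosion.
\item Dalal's revision violates (Pent) under some $\Gamma$-formula.
\end{enumerate}
\end{theo}

\begin{pf}
Theorem~\ref{th:hard} shows that 1 implies 2. By Proposition~\ref{pr:transfer}, 2 implies 4 and 5. Profiles with one formula show that 4 implies 3. Applied to the pentagon, 3 implies 6. Finally, 6 implies 1 by Proposition~\ref{pr:post}, and 5 implies 1 by Proposition~\ref{pr:abd}.
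\end{pf}

\section{Final remarks and perspectives}
\label{sec:end}

With hidden atoms and constraints from any hard language, the choice of a symmetric distance in morphologic reduces to the choice of a vocabulary. The cost is polynomial for distances with small values and small verifiers. With tractable constraints this reduction fails, and Hamming revision obeys a law that distance-based revision in general does not.

These are results on expressive power. The constants in Theorem~\ref{th:hard} are large, and we do not propose the construction as a practical algorithm.

Two questions are left open. We have not determined exactly which revision operators are preserved by encodings in a tractable language, or by encodings without constraints. Theorem~\ref{th:rec} answers this only for reconstruction. We also do not know which hard languages preserve sum merging for every distance without the shift of phase used in Proposition~\ref{pr:fus}.

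\appendix

\section{Proofs}

\noindent{\bf Proof of Lemma~\ref{le:code}.}\medskip

Put $K=L+N$ and $m=288N+8K+8$. We first choose linear maps $h_1,\dots,h_m:\F_2^N\to\F_2^4$. Let $b_i$ be the first coordinate of $h_i$. We want, for all $z\neq0$,
\begin{equation}\label{eq:hash}
2\,\big|\{i\mid h_i(z)=0\}\big|+\big|\{i\mid b_i(z)=0\}\big|\;\leq\;\tfrac34m .
\end{equation}
Choose the maps independently and uniformly. For a fixed $z\neq0$, the left side is a sum of $m$ independent variables with values in $[0,3]$ and mean $\frac2{16}+\frac12=\frac58$. By Hoeffding's inequality, (\ref{eq:hash}) fails with probability at most
\[
\exp\Big(-\frac{2(m/8)^2}{9m}\Big)=e^{-m/288}<2^{-N}.
\]
So a suitable choice exists. An index with $h_i(z)=0$ contributes 3 to (\ref{eq:hash}), so there are at most $m/4$ such indices.

Let $U=(\{1,\dots,m\}\times\F_2^4\times\F_2)\cup\{\star_1,\dots,\star_K\}$. For $u,v\in\F_2^N$ and $0\leq k\leq K$, define
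\begin{align*}
F(v)&=\{(i,h_i(v),\beta)\mid1\leq i\leq m,\ \beta\in\F_2\},\\
H(u,v,k)&=\{\star_1,\dots,\star_k\}\cup\{(i,h_i(u),b_i(v))\mid k<i\leq m\}.
\end{align*}
These sets have $2m$ and $m$ elements. Apart from the stars, $H(u,v,k)$ keeps one element from each pair of $F(u)$, and $v$ decides which one.

Take three disjoint copies $U_t$ of $U$, for $t\in\Z_3$. For a record $r=(t,u,v,\ell)$, put $k=\ell+N-d_H(u,v)$, which lies in $\{0,\dots,K\}$. Let $C(r)$ consist of $F(v)$ in $U_t$ and $H(u,v,k)$ in $U_{t-1}$. Let $E(r)$ consist of two copies of $v$, followed by the indicator vector of $C(r)$. Its length is $2N+3(32m+K)=O(N+L)$, and properties 3 and 4 are clear. The word $E(r)$ determines $v$, $t$ and $k$. It determines $u$ because $m-K>m/4$, and therefore it determines $\ell$. So $E$ is injective.

Put $A=4m+2N$. For two records $r,r'$ we have
\[
d_H(E(r),E(r'))=2\,d_H(v,v')+6m-2\,|C(r)\cap C(r')| .
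\]

If $t'=t+1$, the sets $C(r)$ and $C(r')$ can meet only in $U_t$, and
\[
|C(r)\cap C(r')|=|F(v)\cap H(u',v',k')|=\big|\{i>k'\mid h_i(u')=h_i(v)\}\big| .
\]
When $u'=v$, this number is $m-k'$, with $k'=\ell'+N-d_H(v,v')$. The distance is then $A+2\ell'$, which is property 1. When $u'\neq v$, the number is at most $m/4$. The case $t=t'+1$ is symmetric.

If $t'=t$ and $v'\neq v$, put $z=v+v'$. Then $|F(v)\cap F(v')|=2\,|\{i\mid h_i(z)=0\}|$, and the two sets $H$ share at most $K+|\{i\mid b_i(z)=0\}|$ elements. By (\ref{eq:hash}), the intersection has at most $\frac34m+K$ elements.

So, whenever the records clash, $|C(r)\cap C(r')|\leq\frac34m+K\leq m-K-1$. The distance is then at least $4m+2K+2=A+2L+2$, which is property 2. \hfill{\scriptsize$\blacksquare$}

\bigskip
\noindent{\bf Proof of Theorem~\ref{th:rec}, from 1 to 2.}\medskip

Call a surjective graph map $f$ {\em good} if, whenever $v$ and $w$ are adjacent, each point of $f^{-1}(v)$ is joined to $f^{-1}(w)$ by a walk in $f^{-1}\{v,w\}$. For such a map, a walk in $f^{-1}(\psi)$ projects to a walk in $\psi$. Conversely, a walk in $\psi$ lifts, up to repetitions, from any point above its origin. Hence $f^{-1}$ commutes with reconstruction. It is therefore enough to find a chain of good maps from a Hamming cube to $B$.

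Call a surjective graph map a {\em contraction} if its fibers are connected and the fibers of adjacent vertices are joined by an edge. Contractions are good.

\medskip
{\em Step 1: reduction to a trivial group.} Fill the cycles of length 3 and 4 of $B$, and let $G$ be the graph of the universal cover of this complex. It is finite because $\pi(B)$ is finite. The group $\pi(G)$ is trivial, since the cells of the cover are attached along cycles of length 3 and 4. The covering map $G\to B$ is good, because edges lift. We may assume that $G$ has more than one vertex.

\medskip
{\em Step 2: a first map from a box.} A box is a Cartesian product of three paths. Fix a vertex $v_0$ of $G$ and a spanning tree, and let $p_v$ be the tree path from $v_0$ to $v$. For distinct adjacent $v,w$, let $\gamma_{vw}$ be the closed walk made of $p_v$ followed by the reverse of $p_w$.

A sequence of moves turns $\gamma_{vw}$ into the constant walk. Pad all walks of this sequence to a common length by repeating $v_0$ at the end. Successive walks are then adjacent position by position: (H2) changes one entry, which we treat next, and (H1) shifts a final segment by one place. A move (H2) from $xyz$ to $xy'z$ is carried out through the intermediate walks
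\[
xyzz,\qquad xxy'z .
\]
These two walks are adjacent position by position, and they are related to $xyz$ and $xy'z$ by (H1). We insert them in the sequence before padding. The padded walks are then the rows of a graph map from a rectangle to $G$. Its top row spells $\gamma_{vw}$, and its three other sides are constant with value $v_0$.

Give all these rectangles the same height by adding constant rows at the bottom, and put them side by side. This yields a graph map from a box of thickness one to $G$. We refer to its values as labels.

A {\em cell} is a connected component of a fiber. Two cells are adjacent if an edge joins them. Let $C_0$ be the cell containing the bottom row. It also contains the vertical sides of all the rectangles. Hence:
\begin{quote}
$(*)$ each $\gamma_{vw}$ is spelled by a closed walk of cells based at $C_0$.
\end{quote}

{\em Step 3: folding.} We use Stallings' folding~\cite{Stallings} on the graph of cells. Suppose that a cell $C$ with label $v$ is adjacent to two distinct cells $C',C''$ with the same label $u\neq v$. Choose a simple path $x_0,\dots,x_k$ in the box with $x_0\in C'$, $x_k\in C''$ and all other points in $C$. Replace every point of the box by a $3\times3\times3$ block with the same label. Join the centers of the blocks of $x_0,\dots,x_k$ by straight segments, and give label $u$ to all points of these segments.

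A relabeled point is the center of a block of $C$, or the center of one of its faces. Its neighbors lie in the same block or on the segments, so their labels are $u$ or $v$. The new labeling is therefore a graph map. In each block, the points that keep their label form a connected set containing the eight corners, and adjacent blocks are still joined at their corners. The relabeled points join the blocks of $C'$ to those of $C''$ and touch no other cell than $C$.

So the new graph of cells is the old one with $C'$ and $C''$ identified. Property $(*)$ persists and the number of cells decreases. After finitely many such steps, no cell has two distinct neighbors with the same label.

From then on, a walk of $G$ is spelled by at most one walk of cells starting at $C_0$. Let $C_v$ be the end of the walk that spells $p_v$, which exists by $(*)$. Reading the closed walk for $\gamma_{vw}$ from both ends shows that $C_v$ and $C_w$ are adjacent whenever $v$ and $w$ are. Any neighbor of $C_v$ has a label $w$ adjacent to $v$, so by uniqueness it is $C_w$. Since the box is connected, the $C_v$ are all the cells. The labeling is thus a contraction onto $G$.

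\medskip
{\em Step 4: from a cube to the box.} Let the three paths of the box have $a_1,a_2,a_3$ vertices. Take three groups of $2a_j-1$ atoms. Send a valuation with $n_j$ true atoms in group $j$ to $(\lfloor n_1/2\rfloor,\lfloor n_2/2\rfloor,\lfloor n_3/2\rfloor)$. Two consecutive levels of a cube form a connected set, so this map is a contraction. This completes the chain from a cube to the box, then to $G$, then to $B$. \hfill{\scriptsize$\blacksquare$}

\end{document}
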